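# A Differential Characterization of Smooth Stably Convexlike Functions with a Strongly Convex Scalarization

Claude

*Autonomous unpublished manuscript*

A vector function $f$ is called stably $K$-convexlike if $\operatorname{rng}(f+A)+K$ has a convex closure for every linear mapping $A$. The paper determines these functions among the $C^{m+1}$ functions from $\mathbb R^n$ into $\mathbb R^m$ that have at least one strongly convex scalarization $\langle\lambda,f\rangle$, $\lambda\in K^*$. Here $K$ is a closed pointed convex cone, and $n\ge m$ is required if $K=\{0\}$. For $m\ge3$, such a function is stably $K$-convexlike if and only if every Hessian of every scalarization has either no negative eigenvalue or at least $m-1$ of them. For $m=2$, the criterion involves third derivatives. Within this class, and for $K\neq\{0\}$, the property coincides with $K$-convexity when $m\ge n+2$, and there is one explicit family of exceptions when $m=n+1$. If $K$ has interior points and $n\ge m-1$, the same criterion is necessary and sufficient for linear scalarization to yield all weak minimizers of all the functions $f+A$.

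Keywords: Convexlike functions, hidden convexity, Morse index, scalarization, global optimality conditions

2020 Mathematics Subject Classification: 26B25, 90C26, 90C29, 90C46.

## 1. Introduction

W. W. Breckner and G. Kassay [3] arranged twelve convexity concepts for functions in two families, one derived from the graph and the other from the range. They showed that each graph concept implies the corresponding range concept, that the converse fails, and that the weakest range concept already yields the theorem of the alternative, linear scalarization and Lagrange multipliers.

The two families differ in an important practical respect. Convexity of the epigraph of a smooth function can be read from its Hessians. Convexity of the epirange, often called hidden convexity, is a global property for which there is no such test.

The best known nonconvex functions with a convex epirange are quadratic. The results about them go back to L. L. Dines [6] and include those of B. T. Polyak [13], A. Beck and Y. C. Eldar [2], A. Beck [1], and V. Jeyakumar and G. Y. Li [9]; for recent work see [8] and [16]. The role of multiple eigenvalues in this subject is well established [7], [17]. Beyond quadratic functions, A. S. Matveev [11] gave sufficient conditions of spectral type for sums of quadratic forms and convex functions, and Polyak [14] treated nonlinear images of small balls.

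Many of the quadratic results impose no condition on the linear terms. This suggests asking for all the functions whose hidden convexity survives the addition of an arbitrary linear mapping. The analogous question for quasiconvexity leads back to convexity, by a theorem of J.-P. Crouzeix and its vector version [10]. For convexlikeness it leads to a larger class.

We answer the question for $C^{m+1}$ functions of $n$ variables with $m$ components, ordered by a closed pointed convex cone (with $n\ge m$ if the cone is $\{0\}$). We assume that one scalarization has positive definite Hessians and grows superlinearly. This is the nonlinear form of the definiteness assumption in [13], and it holds for every problem on $\mathbb R^n$ with a ball constraint. Under these assumptions stable hidden convexity is a *local* property. For $m\ge3$ it means that the number of negative eigenvalues of a scalarized Hessian never belongs to $\{1,\dots,m-2\}$. For $m=2$ it means that certain third derivatives vanish. No algebraic form, symmetry or convex relaxation is supposed. We know of no earlier necessary and sufficient condition of this kind for nonquadratic functions.

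Section 2 introduces the criterion and proves its necessity. Section 3 contains the passage from local to global information. It uses the genericity idea of probability-one homotopies [5], and the classical argument that a multiple principal curvature is constant along its own principal directions (see [4]). Section 4 gives the main theorem, its consequences for the relation between graph and range concepts, and examples. Section 5 deals with optimality conditions and with a converse of the scalarization theorem of [3].

Throughout, $X=\mathbb R^n$ and $Y=\mathbb R^m$, where $n\ge1$ and $m\ge2$. The set $D\subseteq X$ is nonempty, open and convex, and $\mathcal L$ is the space of linear mappings from $X$ into $Y$. The cone $K\subseteq Y$ is closed, convex and pointed, that is, $K\cap(-K)=\{0\}$. Its interior may be empty, so equality constraints are allowed. Its dual cone $K^*$ has interior points, and we put
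$$\Lambda=(\operatorname{int}K^*)\setminus\{0\}.$$
Every $\lambda\in\Lambda$ is strictly positive on $K\setminus\{0\}$. If $K\ne\{0\}$, then $\Lambda=\operatorname{int}K^*$, and hence $\Lambda+K^*\subseteq\Lambda$.

For any $Y$-valued function $F$ we write $F_\lambda=\langle\lambda,F\rangle$. The *index* $\operatorname{ind}H$ of a symmetric matrix $H$ is the number of its negative eigenvalues, counted with multiplicity.

## 2. Stably Convexlike Functions

The first two of the following concepts are taken from [3]. A function $f:D\to Y$ is called:

(a) *$K$-convex* if $\{(x,y)\mid x\in D,\ y\in f(x)+K\}$ is convex;

(b) *closely $K$-convexlike* if its epirange $\operatorname{rng}f+K$ has a convex closure;

(c) *stably $K$-convexlike* if $f+A$ is closely $K$-convexlike for every $A\in\mathcal L$.

Since $K$ is closed, (a) means that $f_\lambda$ is convex for all $\lambda\in K^*$. This property is not affected by adding linear mappings, and so (a) $\Rightarrow$ (c) $\Rightarrow$ (b).

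For a smooth function $f$ we denote the Hessian of $f_\lambda$ at $x$ by $H_\lambda(x)$, and we set
$$R(x,x_0)=f(x)-f(x_0)-f'(x_0)(x-x_0).$$

We call $f$ *$K$-regular* if it is of class $C^{m+1}$ and there is a $\lambda_0\in K^*$ such that $H_{\lambda_0}(x)$ is positive definite for all $x\in D$ and
$$\{x\in D\mid f_{\lambda_0}(x)\le c(1+|x|)\}\ \text{ is compact for every } c>0. \tag{2.1}$$
When $D=X$, both requirements on $\lambda_0$ are met if $f_{\lambda_0}$ is strongly convex. Whenever $f$ is $K$-regular, we fix such a $\lambda_0$.

By (2.1), the sum of $f_{\lambda_0}$ and any affine function has compact sublevel sets. By convexity and Taylor's formula, for each $x_0\in D$ there is a $\gamma>0$ such that
$$R_{\lambda_0}(x,x_0)\ge\gamma\min\{|x-x_0|,\,|x-x_0|^2\}\quad\text{for all }x\in D. \tag{2.2}$$

We shall compare stable convexlikeness with two conditions. The first concerns tangent hyperplanes and is global.

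**(T)** If $x_0\in D$, $\lambda\in K^*$ and $\operatorname{ind}H_\lambda(x_0)\le m-2$, then $R_\lambda(x,x_0)\ge0$ for all $x\in D$.

The second is infinitesimal.

**(I)** *For $m\ge3$:* $\ \operatorname{ind}H_\lambda(x)\notin\{1,\dots,m-2\}$ for all $x\in D$ and $\lambda\in K^*$.

*For $m=2$:* if $x\in D$, $\lambda\in\Lambda$ and $H_\lambda(x)$ is positive semidefinite with a one-dimensional kernel $\mathbb Rv$, then $f_\lambda'''(x)[v,v,v]=0$.

**Lemma 2.1.** *Let $f$ be $K$-regular. If $A_j\to A$ in $\mathcal L$, $y_j\to y$ and $y_j\in\operatorname{rng}(f+A_j)+K$, then $y\in\operatorname{rng}(f+A)+K$. Consequently, all the sets $\operatorname{rng}(f+A)+K$ are closed, and those $A$ for which this set is convex form a closed subset of $\mathcal L$.*

**Proof.** Write $y_j=f(x_j)+A_jx_j+k_j$ with $k_j\in K$. Applying $\lambda_0$, we see that all $x_j$ lie in one of the sets (2.1). Any cluster point $x$ of $(x_j)$ satisfies $y-f(x)-Ax\in K$.

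Taking $A_j=A$ gives the closedness of the epirange. The last assertion follows by taking $y_j=(1-a)(f+A_j)(x')+a(f+A_j)(x'')$, with $x',x''\in D$ and $a\in\,]0,1[$ fixed. □

We say that $(x_0,\lambda)$ is a *test pair* if $x_0\in D$, $\lambda\in\Lambda\setminus\mathbb R\lambda_0$, and $H_\lambda(x_0)$ is nonsingular with index at most $m-2$.

**Lemma 2.2.** *For a $K$-regular function $f$ the following assertions hold:*

1. *If $R_\lambda(\cdot,x_0)\ge0$ for every test pair $(x_0,\lambda)$, then (T) is satisfied.*
2. *For every test pair $(x_0,\lambda)$ there is a $B\in\mathcal L$ such that $B^T\lambda=B^T\lambda_0=0$ and*
$$\langle H_\lambda(x_0)w,w\rangle>0\quad\text{whenever } w\ne0 \text{ and } Bw\in-K. \tag{2.3}$$

**Proof.** 1. Let $\lambda\in K^*$ and $\operatorname{ind}H_\lambda(x_0)\le m-2$. For small $\varepsilon>0$, the matrix $H_{\lambda+\varepsilon\lambda_0}(x_0)$ is nonsingular and has the same index. Moreover, $\Lambda\setminus\mathbb R\lambda_0$ is dense in $K^*$. Hence there are test pairs $(x_0,\lambda_j)$ with $\lambda_j\to\lambda$, and we pass to the limit.

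2. The sum of the positive eigenspaces of $H_\lambda(x_0)$ has codimension at most $m-2$. It is therefore the kernel of a linear mapping $B$ from $X$ into the $(m-2)$-dimensional space $\{\lambda,\lambda_0\}^\perp$. If $Bw\in-K$, then $\langle\lambda,Bw\rangle=0$ forces $Bw=0$. This gives (2.3). □

**Theorem 2.3.** *If $f$ is $K$-regular, then*
$$f\text{ is stably $K$-convexlike}\ \Rightarrow\ \text{(T)}\ \Rightarrow\ \text{(I)}.$$

**Proof.** Let $f$ be stably $K$-convexlike. Take a test pair $(x_0,\lambda)$, choose $B$ by Lemma 2.2, and put
$$\Phi(x)=R(x,x_0)+B(x-x_0).$$
This function differs from $f$ by an affine mapping, so its epirange is convex by Lemma 2.1. Also $\Phi(x_0)=0$. Fix $x\in D$. For each $t\in\,]0,1[$ there are $x_t\in D$ and $k_t\in K$ such that
$$t\Phi(x)=\Phi(x_t)+k_t. \tag{2.4}$$
Applying $\lambda_0$ gives $R_{\lambda_0}(x_t,x_0)\le tR_{\lambda_0}(x,x_0)$. By (2.2), the vectors $(x_t-x_0)/\sqrt t$ remain bounded as $t\to0$. Let $w$ be their limit along a sequence.

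Dividing (2.4) by $\sqrt t$ and passing to the limit, we get $Bw\in-K$. Applying $\lambda$ to (2.4) and dividing by $t$, we get
$$R_\lambda(x,x_0)\ge\lim \frac{R_\lambda(x_t,x_0)}t=\tfrac12\langle H_\lambda(x_0)w,w\rangle\ge0 .$$
Thus (T) holds by Lemma 2.2.

If $R_\lambda(\cdot,x_0)\ge0$, then Taylor's formula shows that $H_\lambda(x_0)$ is positive semidefinite and that $f'''_\lambda(x_0)[v,v,v]=0$ for every $v$ in its kernel. Hence (T) implies (I). □

## 3. Critical Points of Generic Perturbations

In this section $f$ is a $K$-regular function that satisfies (I). Define
$$\mu(x,\lambda)=\min_{v\ne0}\frac{\langle H_\lambda(x)v,v\rangle}{\langle H_{\lambda_0}(x)v,v\rangle},$$
the least eigenvalue of $H_{\lambda_0}(x)^{-1}H_\lambda(x)$. The function $\mu$ is continuous, is positively homogeneous in $\lambda$, and satisfies
$$\mu(x,\lambda+t\lambda_0)=\mu(x,\lambda)+t\quad\text{for all }t\in\mathbb R. \tag{3.1}$$
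It vanishes exactly where $H_\lambda(x)$ is positive semidefinite and singular.

**Lemma 3.1.** *Let $(x,\lambda)\in D\times\Lambda$ satisfy $\mu(x,\lambda)=0$, and let $E=\ker H_\lambda(x)$. Then:*

1. *$\dim E\ge m-1$.*
2. *If $\dim E=m-1$, then $\mu$ is of class $C^1$ near $(x,\lambda)$, and its derivative $\partial_w\mu(x,\lambda)$ with respect to the first variable vanishes in every direction $w\in E$.*

**Proof.** 1. We have $\dim E\ge1$, which settles the case $m=2$. For small $\varepsilon>0$ we have $\lambda-\varepsilon\lambda_0\in K^*$ and $\operatorname{ind}H_{\lambda-\varepsilon\lambda_0}(x)=\dim E$. So (I) settles the case $m\ge3$.

2. Let $(x',\lambda')$ be close to $(x,\lambda)$. By continuity of the eigenvalues, the multiplicity of $\mu(x',\lambda')$ is at most $m-1$. It is also at least $m-1$, because assertion 1 applies to $(x',\lambda'-\mu(x',\lambda')\lambda_0)$. The multiplicity is thus constant near $(x,\lambda)$. Since the Hessians are of class $C^1$, so are $\mu$ and the corresponding spectral projection.

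Hence each $v\in E$ extends to a $C^1$ vector field near $x$ that satisfies
$$\big[H_\lambda(x')-\mu(x',\lambda)H_{\lambda_0}(x')\big]v(x')=0.$$
Differentiate at $x$ in a direction $w$, and take the scalar product with $u\in E$. The result is
$$f_\lambda'''(x)[w,v,u]=\partial_w\mu(x,\lambda)\,\langle H_{\lambda_0}(x)v,u\rangle\qquad(u,v\in E,\ w\in X). \tag{3.2}$$

Let $w\in E\setminus\{0\}$. If $m=2$, take $u=v=w$ and use (I). If $m\ge3$, choose $v\in E\setminus\{0\}$ with $\langle H_{\lambda_0}(x)w,v\rangle=0$. The symmetry of the third derivative and (3.2) give
$$\partial_w\mu\,\langle H_{\lambda_0}v,v\rangle=f_\lambda'''[w,v,v]=f_\lambda'''[v,w,v]=\partial_v\mu\,\langle H_{\lambda_0}w,v\rangle=0 .$$
In both cases $\partial_w\mu(x,\lambda)=0$. □

We call $A\in\mathcal L$ *generic* if there is no $(x,\lambda)\in D\times\Lambda$ such that
$$\nabla f_\lambda(x)+A^T\lambda=0\quad\text{and}\quad\mu(x,\lambda)=0 .$$
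For such an $A$ and any $\lambda\in\Lambda$, a positive semidefinite Hessian at a critical point of $(f+A)_\lambda$ is positive definite. In a family of functions depending on parameters, degenerate critical points usually cannot be removed by a small perturbation. Condition (I) makes it possible to remove the semidefinite ones.

**Lemma 3.2.** *Almost every $A\in\mathcal L$ is generic.*

**Proof.** Let $S=\{\lambda\in\Lambda\mid|\lambda|=1\}$ and
$$M=\{(x,\lambda,A)\in D\times S\times\mathcal L\mid\nabla f_\lambda(x)+A^T\lambda=0\}.$$
The derivative of the defining equation with respect to $A$ is surjective. Therefore $M$ is a $C^m$ manifold of dimension $mn+m-1$, and its projection to $D\times S$ is a submersion.

Let $\pi:M\to\mathcal L$ be the other projection. Sard's theorem [15] says that the critical values of a $C^r$ mapping from a $p$-dimensional manifold into $\mathbb R^q$ form a null set if $r>\max\{p-q,0\}$. It applies to $\pi$. So it remains to prove that $\pi(\Sigma)$ is a null set, where $\Sigma$ consists of the regular points of $\pi$ at which $\mu=0$.

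Take $(x,\lambda,A)\in\Sigma$ and put $E=\ker H_\lambda(x)$. At this point $\ker d\pi$ has dimension $m-1$. Differentiating the equation of $M$ shows that $\ker d\pi$ contains $E\times\{0\}\times\{0\}$. By assertion 1 of Lemma 3.1,
$$\dim E=m-1\quad\text{and}\quad\ker d\pi=E\times\{0\}\times\{0\}.$$
By assertion 2 of the same lemma, $\mu$ is of class $C^1$ near the point, and $d\mu$ vanishes on $\ker d\pi$.

With respect to its second variable, $\mu$ has derivative $0$ in the direction $\lambda$, by homogeneity, and derivative $1$ in the direction $\lambda_0$, by (3.1). Thus its differential on $D\times S$ is not zero, and neither is its differential on $M$.

It follows that $\Sigma$ is a $C^1$ hypersurface of $M$ whose tangent spaces contain $\ker d\pi$. The restriction of $\pi$ to $\Sigma$ has therefore the constant rank $(mn+m-2)-(m-1)=mn-1$. By the rank theorem, $\pi(\Sigma)$ is covered by countably many $C^1$ hypersurfaces of $\mathcal L$. □

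We can now show that the infinitesimal condition implies the global one. The idea is to join a local minimizer to an arbitrary point by a curve of local minimizers of intermediate scalarizations.

**Lemma 3.3.** *The function $f$ satisfies (T).*

**Proof.** Let $(x_1,\lambda)$ be a test pair. By (I), or trivially if $m=2$, the matrix $H_\lambda(x_1)$ is positive definite. Let $x_0\in D$ be arbitrary. In view of Lemma 2.2, we have to prove that $R_\lambda(x_0,x_1)\ge0$.

Since $\lambda_0$ and $\lambda$ are linearly independent, there is an $A\in\mathcal L$ with
$$A^T\lambda_0=-\nabla f_{\lambda_0}(x_0),\qquad A^T\lambda=-\nabla f_\lambda(x_1).$$
By the inverse function theorem, the solutions $x_0$ and $x_1$ of these equations persist under small changes of $A$ and depend continuously on $A$. The desired inequality passes to limits. By Lemma 3.2 we may therefore assume that $A$ is generic.

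For $t\in[0,1]$ put $\lambda_t=(1-t)\lambda_0+t\lambda$ and $L_t=(f+A)_{\lambda_t}$. Note that $\lambda_t\in\Lambda$ for $t>0$. The implicit function theorem gives a $C^1$ curve $x(t)$ with $x(1)=x_1$ such that $\nabla L_t(x(t))=0$ and $H(t)=H_{\lambda_t}(x(t))$ is positive definite. Let $]\tau,1]$ be its maximal interval of definition within $]0,1]$.

Set $g=\nabla L_0(x(t))-\nabla L_1(x(t))$. The equation $\nabla L_t(x(t))=0$ and its derivative yield
$$\nabla L_0(x(t))=tg,\qquad\nabla L_1(x(t))=-(1-t)g,\qquad H(t)\dot x(t)=g .$$
Hence
$$\frac d{dt}L_0(x(t))=t\langle g,H(t)^{-1}g\rangle\ge0,\qquad
\frac d{dt}L_1(x(t))=-(1-t)\langle g,H(t)^{-1}g\rangle\le0. \tag{3.3}$$
The first inequality confines the curve to the compact set $\{L_0\le L_0(x_1)\}$. So $x(t_j)\to\bar x\in D$ for some sequence $t_j\downarrow\tau$. The point $\bar x$ is a critical point of $L_\tau$ with a positive semidefinite Hessian.

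Suppose that $\tau>0$. Since $A$ is generic, this Hessian is positive definite. Near $(\tau,\bar x)$ the solutions of $\nabla L_t(x)=0$ then form a single curve, parametrized by $t$, which contains $(t_j,x(t_j))$ for large $j$. By local uniqueness it extends $x(t)$ beyond $\tau$, a contradiction.

Thus $\tau=0$. Since $L_0$ is strictly convex, $\bar x=x_0$. The second inequality in (3.3) now gives $L_1(x_0)\ge L_1(x_1)$, which is the inequality $R_\lambda(x_0,x_1)\ge0$. □

## 4. A Characterization of Stably Convexlike Functions

The following theorem is the main result of the paper.

**Theorem 4.1.** *Let $f:D\to Y$ be $K$-regular. If $K=\{0\}$, assume also that $n\ge m$. Then the following assertions are equivalent:*

1. *$f$ is stably $K$-convexlike.*
2. *$\operatorname{rng}(f+A)+K$ is closed and convex for every $A\in\mathcal L$.*
3. *$f$ satisfies (T).*
4. *$f$ satisfies (I).*

**Proof.** Lemma 2.1, Theorem 2.3 and Lemma 3.3 give $2\Leftrightarrow1\Rightarrow3\Leftrightarrow4$. We assume assertions 3 and 4 and prove assertion 2. By Lemmas 2.1 and 3.2 it suffices to consider $F=f+A$ with $A$ generic. Let $C$ be the convex hull of $\operatorname{rng}F$, and fix $y\in C$. We must show that $y\in\operatorname{rng}F+K$. Steps 1–3 treat the case $K\ne\{0\}$, and Step 4 treats the case $K=\{0\}$.

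*Step 1.* The function
$$\theta(\lambda)=\inf\{\langle\lambda,F(x)-y\rangle\mid x\in D\}$$
is upper semicontinuous and positively homogeneous. Since $y\in C$, its values lie in $[-\infty,0]$.

Choose $\lambda'\in\Lambda$ so close to $\lambda_0$ that $H_{\lambda'}$ is positive definite at some point. By (T), $f_{\lambda'}$ has an affine minorant. Hence $\nu=\lambda'+\lambda_0$ belongs to $\Lambda$, and $\theta(\nu)$ is finite by (2.1).

Let $\varepsilon>0$. The function $\psi(\lambda)=\theta(\lambda)-\frac12|\lambda|^2$ attains a finite maximum on the closed set $\varepsilon\nu+K^*\subseteq\Lambda$, say at $\bar\lambda$. We have
$$\tfrac12|\bar\lambda|^2\le-\psi(\bar\lambda)\le-\psi(\varepsilon\nu)=-\varepsilon\theta(\nu)+\tfrac12\varepsilon^2|\nu|^2. \tag{4.1}$$

*Step 2.* We show that $F_{\bar\lambda}$ attains its infimum. This function is bounded below. So for $t\in\,]0,1]$ the function $F_{\bar\lambda}+tF_{\lambda_0}$ has compact sublevel sets, and therefore a minimizer $x_t$. From $\psi(\bar\lambda+t\lambda_0)\le\psi(\bar\lambda)$ we obtain
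$$\langle\bar\lambda,F(x_t)-y\rangle+t\langle\lambda_0,F(x_t)-y\rangle\le\theta(\bar\lambda)+ct, \tag{4.2}$$
with $c$ independent of $t$. The first term on the left is at least $\theta(\bar\lambda)$. Thus $F_{\lambda_0}(x_t)$ is bounded above, and $x_t$ has a cluster point $\bar x\in D$ as $t\to0$. By (4.2), $\bar x$ minimizes $F_{\bar\lambda}$.

*Step 3.* Since $A$ is generic, $H_{\bar\lambda}(\bar x)$ is positive definite. For $\lambda$ near $\bar\lambda$, the function $F_\lambda$ therefore has a critical point $x(\lambda)$ with a positive definite Hessian, where $x(\cdot)$ is of class $C^1$ and $x(\bar\lambda)=\bar x$. By (T), $x(\lambda)$ is a global minimizer. So $\theta(\lambda)=\langle\lambda,F(x(\lambda))-y\rangle$ near $\bar\lambda$, and
$$\nabla\psi(\bar\lambda)=F(\bar x)-y-\bar\lambda .$$
By the maximality of $\bar\lambda$, we have $\langle\eta,\nabla\psi(\bar\lambda)\rangle\le0$ for all $\eta\in K^*$. Since $K^{**}=K$, this means that
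$$y+\bar\lambda\in F(\bar x)+K .$$
Let $\varepsilon\to0$. Then $\bar\lambda\to0$ by (4.1), and Lemma 2.1 gives $y\in\operatorname{rng}F+K$.

*Step 4.* Let $K=\{0\}$ and $n\ge m$. For each nonzero $k\in\lambda_0^\perp$, the function $f$ is regular and satisfies (T) with respect to the cone $\mathbb R_+k$. By the case already proved, $\operatorname{rng}F+\mathbb R_+k$ is convex. Put
$$P=y+\lambda_0^\perp,\qquad N=F^{-1}(P),\qquad Q=C\cap P .$$
The set $N$ is a level set of $F_{\lambda_0}$, so it is compact. We have
$$Q\subseteq F(N)+\mathbb R_+k\quad\text{for all }k\in\lambda_0^\perp\setminus\{0\}.$$
Using both $k$ and $-k$, we see that $Q$ is the convex hull of $F(N)$, and hence compact. Let $\partial Q$ be its boundary relative to $P$. Taking for $k$ an inner normal at a point of $\partial Q$, we see that $\partial Q\subseteq F(N)$.

We may thus suppose that $y$ is an interior point of $Q$ in $P$. Then $N$ has more than one point. It is therefore the boundary of a convex body in $X$, and so it is homeomorphic to the sphere $S^{n-1}$.

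Each $z\in\partial Q$ has only one preimage. Indeed, $z$ is not an interior point of $C$, so there is a $\lambda\ne0$ such that all preimages of $z$ minimize $F_\lambda$. If $x$ is one of them, then $H_\lambda(x)$ is positive definite, because $A$ is generic. Applying (T) to $\lambda-\varepsilon\lambda_0$ with a small $\varepsilon>0$, we get $R_\lambda(\cdot,x)\ge\varepsilon R_{\lambda_0}(\cdot,x)$. Hence $x$ is the only minimizer.

The resulting mapping $F^{-1}:\partial Q\to N$ has a closed graph, so it is continuous. Since $\partial Q$ is homeomorphic to $S^{m-2}$ and $m-2<n-1$, it has a continuous extension $\sigma:Q\to N$. The mapping $F\circ\sigma:Q\to P$ is the identity on $\partial Q$. By the no-retraction theorem its range contains $Q$. Thus $y\in\operatorname{rng}F$. □

Theorem 4.2 of [3] passes from the graph to the range. Our first corollary describes when stability allows one to go back.

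**Corollary 4.2.** *Let $K\ne\{0\}$, and let $f$ be $K$-regular.*

1. *If $m\ge n+2$, then $f$ is stably $K$-convexlike if and only if it is $K$-convex.*
2. *If $m=n+1$, then $f$ is stably $K$-convexlike if and only if it is $K$-convex or has the form $f(x)=f_{\lambda_0}(x)\,c+a(x)$, with $c\in Y$ and $a$ affine.*

**Proof.** 1. No index exceeds $n\le m-2$. So (I) says that $H_\lambda(x)$ is positive semidefinite for all $x\in D$ and $\lambda\in K^*$.

2. If $f$ has the indicated form, then each $f_\lambda$ either is affine or has definite Hessians. Hence (I) holds.

Conversely, suppose that $f$ satisfies (I) and is not $K$-convex. There are an $x_0\in D$ and a nonempty open set $U\subseteq\Lambda$ such that $\mu(x_0,\lambda)<0$ for $\lambda\in U$. Fix $\lambda\in U$. At every $x$ with $\mu(x,\lambda)<0$, Lemma 3.1 applies to $(x,\lambda-\mu(x,\lambda)\lambda_0)$ and gives $E=X$. Together with (3.1), it shows that $H_\lambda(x)=\mu(x,\lambda)H_{\lambda_0}(x)$ and that $\mu(\cdot,\lambda)$ has derivative zero at $x$.

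The set $\{x\in D\mid\mu(x,\lambda)=\mu(x_0,\lambda)\}$ is therefore open and closed in $D$, so it equals $D$. Thus $f_\lambda-\mu(x_0,\lambda)f_{\lambda_0}$ is affine. Since $U$ spans $Y$, the function $f$ has the indicated form. □

The distance between the two families of concepts can also be measured by an integer. Let $\delta_K(f)$ be the least positive value of $\operatorname{ind}H_\lambda(x)$ for $x\in D$ and $\lambda\in K^*$. If there is no positive value, that is, if $f$ is $K$-convex, put $\delta_K(f)=\infty$.

**Corollary 4.3.** *Let $K\ne\{0\}$, let $k\ge0$ with $m+k\ge3$, and let $K_1\subseteq\mathbb R^k$ be a closed pointed convex cone. Let $f$ be $K$-regular and of class $C^{m+k+1}$. Then $(f,0):D\to Y\times\mathbb R^k$ is stably $K\times K_1$-convexlike if and only if $m+k-1\le\delta_K(f)$.*

**Proof.** The function $(f,0)$ is $K\times K_1$-regular and has the same scalarizations as $f$. Apply Theorem 4.1. □

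Thus $\delta_K(f)$ determines exactly how many arbitrary linear constraints can be added without destroying stable hidden convexity. Equations and inequalities count equally.

**Remark 4.4.** For quadratic functions on $X$ with a positive definite scalarization, we recover several known results.

1. If $m=2$, then (I) always holds. For $K=\{0\}$ and $n\ge2$ this is Polyak's theorem on the range of two quadratic functions [13].
2. If the quadratic parts are Hermitian forms, then all indices are even, so $m=3$ is allowed (compare [2]). If they have the form $I_r\otimes Q$, then all indices are multiples of $r$, so $m\le r+1$ is allowed (compare [1], [17]).
3. For a nonconvex trust region problem, $\delta_K(f)$ is the multiplicity of the least eigenvalue of the Hessian of the objective. With $k\ge1$ linear constraints, Corollary 4.3 gives the condition $\delta_K(f)\ge k+1$, which corresponds to the dimension condition of [9].

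Some of these results have versions without a definiteness assumption. Theorem 4.1 does not cover those versions.

**Remark 4.5.** In the following nonquadratic examples, $D=X$, $K=\mathbb R^m_+$, and all functions are of class $C^\infty$.

1. Let $3\le m\le n$ and $f(x)=(|x|^2,g(|x|^2),0,\dots,0)$. Put $s=|x|^2$, and let $\alpha,\beta$ be the first two coordinates of $\lambda$. The eigenvalues of $\frac12H_\lambda(x)$ are $\alpha+\beta g'(s)$, repeated $n-1$ times, and $\alpha+\beta(g'(s)+2sg''(s))$. Only the index $1$ has to be excluded. Hence $f$ is stably $K$-convexlike if and only if
$$\max\{g''(s),\ g'(s)+2sg''(s)\}\ge0\quad\text{for all }s>0 .$$
For $g(s)=\sqrt{1+s}+e^{-s}$, the first term is positive when $s\le\frac12$, and the second is positive when $s\ge\frac12$. Here neither $g$ nor $x\mapsto g(|x|^2)$ is convex.

2. Let $\varphi$ be any strongly convex function, and let $f(x)=g(x,\varphi(x))$ be $K$-regular. Suppose that along the graph of $\varphi$ the Hessians of all $g_\lambda$, $\lambda\in K^*$, are positive semidefinite of rank at most $\rho$. Then $H_\lambda(x)$ is the sum of a real multiple of $\nabla^2\varphi(x)$ and a positive semidefinite matrix of rank at most $\rho$. Its index is $0$ or at least $n-\rho$. So $f$ is stably $K$-convexlike whenever $3\le m\le n-\rho+1$.

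3. Let $\varphi$ be as in example 2. Let $h(x)$ be the largest eigenvalue of a symmetric $r\times r$ matrix whose entries are real multiples of $\varphi(x)$ plus affine functions, and whose off-diagonal entries are everywhere positive. This eigenvalue is simple by Perron's theorem. As a function of the matrix, a simple largest eigenvalue has a positive semidefinite Hessian of rank $r-1$. By example 2, $(\varphi,h,0,\dots,0)$ is stably $K$-convexlike whenever $3\le m\le n-r+2$.

**Remark 4.6.** The following examples show the role of the assumptions in Theorem 4.1.

1. Without any condition such as the existence of $\lambda_0$, stable convexlikeness imposes no local restriction. Let $k\in\operatorname{int}K$. Any smooth function on $X$ can be changed outside a given ball so that it equals $-|x|^2k$ for large $|x|$. Then every set $\operatorname{rng}(f+A)+K$ equals $Y$.

2. Condition (2.1) cannot be omitted. Let $D=\mathbb R$, $K=\mathbb R_+^2$, $g(x)=\sqrt{1+x^2}$ and $f=(g,-g)$. Then $g''>0$ and (I) holds. Put $T(x,s)=(s-3x,\,2x-s)$, so that $F(x)=T(x,g(x))$ is a linear perturbation of $f$. We have $T^{-1}(K)\subseteq\{(x,s)\mid s\le-|x|\}$, and $|g'|\le1$. Hence $T^{-1}(\operatorname{rng}F+K)$ contains the graph of $g$ and lies in its hypograph. Its closure is not convex.

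3. If $K=\{0\}$ and $n<m$, then no $K$-regular function is stably $K$-convexlike. Otherwise we could repeat the proof of Theorem 2.3 with an injective $B:X\to\lambda_0^\perp$. Then $k_t=0$ and $w=0$. Applying $\lambda_0$ to (2.4) would give $R_{\lambda_0}(x,x_0)=0$ for all $x$, contrary to (2.2).

The smoothness $C^{m+1}$ is used in full only for Sard's theorem. We do not claim that it is the least possible.

## 5. Scalarization and Global Optimality Conditions

From now on $\operatorname{int}K\ne\emptyset$. A point $x_0\in D$ is a *weak $K$-minimizer* of $F:D\to Y$ if no $x\in D$ satisfies $F(x)\in F(x_0)-\operatorname{int}K$.

Theorem 5.2 of [3] states that, for a closely $K$-convexlike function $F$, these points are exactly the minimizers of the functions $F_\lambda$ with $\lambda\in K^*\setminus\{0\}$. Under condition (I) they can be recognized from derivatives at a single point.

**Theorem 5.1.** *Let $f$ be $K$-regular and satisfy (I).*

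1. *A point $x_0\in D$ is a weak $K$-minimizer of $f$ if and only if there is a $\lambda\in K^*\setminus\{0\}$ such that*
$$\nabla f_\lambda(x_0)=0\quad\text{and}\quad H_\lambda(x_0)\text{ is positive semidefinite.} \tag{5.1}$$
2. *Let $K=\mathbb R_+\times K_2$ and $f=(g,h)$, and suppose that $-h(x)\in\operatorname{int}K_2$ for some $x\in D$. A point $x_0$ of the set $\{x\in D\mid -h(x)\in K_2\}$ minimizes $g$ over this set if and only if there is an $\eta\in K_2^*$ such that $\langle\eta,h(x_0)\rangle=0$ and (5.1) holds for $\lambda=(1,\eta)$.*

**Proof.** By Theorem 4.1, $f$ is closely $K$-convexlike and satisfies (T). By (T), condition (5.1) holds if and only if $x_0$ minimizes $f_\lambda$ over $D$. So assertion 1 follows from the result just quoted.

In assertion 2 the sufficiency is now immediate. For the necessity we use [3, Theorem 5.3]. For a closely $K$-convexlike function $(g,h)$ satisfying the stated Slater condition, it provides an $\eta\in K_2^*$ with
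$$g(x_0)=\min\{g(x)+\langle\eta,h(x)\rangle\mid x\in D\}.$$
Since $\langle\eta,h(x_0)\rangle\le0$, this number must be zero, and $x_0$ minimizes $f_{(1,\eta)}$. □

Assertion 2 extends the classical description of the global solutions of the trust region problem (see [12]) to all the functions under consideration.

Close convexlikeness is only a sufficient condition for the scalarization theorem of [3]. Our last theorem shows that it becomes necessary once linear perturbations are admitted, provided that $f$ is $K$-regular and $n\ge m-1$.

**Theorem 5.2.** *Let $n\ge m-1$, and let $f$ be $K$-regular. Then the following assertions are equivalent:*

1. *For every $A\in\mathcal L$, each weak $K$-minimizer of $f+A$ minimizes $(f+A)_\lambda$ for some $\lambda\in K^*\setminus\{0\}$.*
2. *$f$ is stably $K$-convexlike.*
3. *$f$ satisfies (I).*

**Proof.** In view of Theorem 4.1 and [3, Theorem 5.2], it suffices to derive (T) from assertion 1.

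Take a test pair $(x_0,\lambda)$ and choose $B$ by Lemma 2.2. Since $n\ge m-1$, there are linear mappings $B_j$ from $X$ *onto* $\lambda^\perp$ with $B_j\to B$. Put
$$\Phi_j(x)=R(x,x_0)+B_j(x-x_0).$$

We claim that $x_0$ is a weak $K$-minimizer of some $\Phi_j$. Otherwise there are points $x_j=x_0+u_j$ in $D$, with $u_j\ne0$, such that $\Phi_j(x_j)\in-\operatorname{int}K$. Applying $\lambda_0$ gives
$$R_{\lambda_0}(x_j,x_0)\le|B_j^T\lambda_0|\,|u_j| .$$
Since $B_j^T\lambda_0\to0$, it follows from (2.2) that $u_j\to0$. We may assume that $u_j/|u_j|$ converges to a unit vector $w$. Dividing $\Phi_j(x_j)$ by $|u_j|$ and passing to the limit, we get $Bw\in-K$. Applying $\lambda$ gives $R_\lambda(x_j,x_0)<0$, and hence $\langle H_\lambda(x_0)w,w\rangle\le0$. This contradicts (2.3) and proves the claim.

Fix such a $j$. By assertion 1, $x_0$ minimizes $\langle\lambda',\Phi_j\rangle$ for some $\lambda'\in K^*\setminus\{0\}$. Then $B_j^T\lambda'=0$, so $\lambda'$ is a multiple of $\lambda$. The factor is positive, because $-\lambda\notin K^*$. Therefore
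$$R_\lambda(\cdot,x_0)=\langle\lambda,\Phi_j\rangle\ge0,$$
and (T) follows from Lemma 2.2. □

**Remark 5.3.** The restriction $n\ge m-1$ cannot be removed. Let $D=X$, $m\ge n+2$ and $f(x)=|x|^2c$, where $c\notin K\cup(-K)$. This function is $K$-regular and is not $K$-convex. By Corollary 4.2 it is not stably $K$-convexlike.

Nevertheless, assertion 1 of Theorem 5.2 holds. Given $A$, put $T(x,s)=Ax+sc$. If the range of $T$ misses $\operatorname{int}K$, then some $\lambda\in K^*\setminus\{0\}$ vanishes on it, and every point minimizes $(f+A)_\lambda=0$. Otherwise $T(v,\sigma)\in-\operatorname{int}K$ for some $(v,\sigma)$ with $v\ne0$. Every ray with direction $(v,\sigma)$ that starts in $G=\{(x,s)\mid s\ge|x|^2\}$ meets the boundary of $G$. Hence $\operatorname{rng}(f+A)+K=T(G)+K$. This set is convex, and [3, Theorem 5.2] applies.
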